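\documentclass[a4paper]{article}
\usepackage{amsfonts, amssymb, amsthm, amsmath}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\title{A quasi-polynomial method for the global solution of\\
  LOVO problems with multivariate polynomial predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Low Order-Value Optimization (LOVO) adjusts a model to the $p$ best
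  of $r$ observations. Schemes that select $p$ automatically need a
  global minimizer for every $p$, and the general methods that provide
  one take time exponential in the number $n$ of parameters. We remove
  this exponential cost for models given by a possibly nonlinear
  function of a polynomial of degree $d$ in a fixed number of
  regressors. If the regressors are spread over a cube and $r$ exceeds
  a constant multiple of $n$, then, for every fixed $\gamma>0$, a
  quasi-polynomial algorithm finds, for all $p$, a model of the same
  degree whose LOVO value on $p-\gamma r$ points is at most the global
  minimum on $p$ points, to any prescribed number of bits. The
  responses are arbitrary: there is no restriction on the number,
  position or size of the outliers, nor on the noise. The theorem also
  covers maximum consensus, and it gives a proper agnostic learner for
  polynomial threshold functions in fixed dimension under bounded
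  densities.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The problem considered here is the adjustment of a model $\phi(x,t)$,
with parameters $x\in\R^n$, to observations
$(t_i,y_i)\in\R^m\times\R$, $i=1,\dots,r$. The regressors $t_i$ are
exact, while an unknown number of the responses $y_i$ are wrong. Let
$R_i(x)\ge0$ be the residual of the $i$-th observation, for instance
$R_i(x)=\frac12(y_i-\phi(x,t_i))^2$, and let
$R_{(1)}(x)\le\dots\le R_{(r)}(x)$ be the sorted residuals. The
\emph{Low Order-Value Optimization} (LOVO) problem~\cite{AMMY} with
$p$ trusted points is
\begin{equation}\label{eq:lovo}
  \min_x\ S_p(x),\qquad S_p(x)=\sum_{k=1}^p R_{(k)}(x).
\end{equation}
With squared residuals, this is least trimmed squares~\cite{Rou}.

Castelani, Lopes, Shirabayashi and Sobral~\cite{CLSS} deal with the
unknown $p$ by solving~\eqref{eq:lovo} for a whole range of values and
letting the solutions vote. They stress that the size of their voting
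system, unlike that of the Hough transform~\cite{DH}, does not grow
with $n$. However, the voters should be global minimizers, and they
are sought by a local method with random starting points. This raises
a question: can the whole family of problems~\eqref{eq:lovo} be solved
with a global guarantee at a cost that is not exponential in $n$?

The general methods do not achieve this. Exact algorithms for linear
models take time $r^{O(n)}$~\cite{Mount,MGM}, and random
sampling~\cite{FB} needs about $(r/p)^n$ trials. Some structure is
indispensable, since it is NP-hard to distinguish linear systems in
which $99\%$ of the equations can be satisfied from those in which
only $1\%$ can~\cite{GR}.

More is known for polynomials of degree $d$. Noiseless data can be
decoded by algebraic interpolation, even with a majority of
outliers~\cite{ALRS,Sudan}. Arora and Khot~\cite{AK} posed the noisy
problem and showed that there may be too many different solutions to
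list them; their number can be $e^{\Omega(d)}$~\cite{KKP}. The
efficient algorithms for noisy data in one variable~\cite{GZ,KKP} and
in several variables~\cite{ABBGK} assume that the outliers fall at
random positions with a rate below $1/2$. Their analyses need the
outliers to be a minority in every small region, which excludes
clusters of outliers such as those in the experiments of~\cite{CLSS}.
The robust Berlekamp--Welch procedure of~\cite{BFLL} admits
adversarial positions, but it calls an NP oracle.

We study residuals of the form $R_i=c_i(f(t_i))$. Here $f$ belongs to
the space $\Pi_d$ of real polynomials of total degree at most $d$ in
$m$ variables, so that $n=\binom{m+d}{m}$, and each $c_i$ is a
function of one variable whose sublevel sets consist of a bounded
number of intervals. This includes least squares for $\phi=f$,
$\phi=e^f$, $\phi=1/(1+e^{-f})$ and $\phi=|f|$. Let $m$ and $\gamma>0$
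be fixed, let the regressors be spread over a cube, as in a grid, and
let $r\ge Cn$. For an input of $L$ bits, we compute in time
$L^{C\log^{4m+1}(d+1)}$ polynomials $g_1,\dots,g_r\in\Pi_d$ such that
\begin{equation}\label{eq:goal}
  S_{p-\gamma r}(g_p)\le\inf_{f\in\Pi_d}S_p(f),\qquad p=1,\dots,r.
\end{equation}
For nonlinear least squares a term $2^{-L}$ is added on the right. The
contributions are the following:
\begin{itemize}
\item the global guarantee~\eqref{eq:goal} is proved for arbitrary
  responses, nonlinear residuals and any fixed number of regressors,
  without enlarging the model (Theorem~\ref{thm:main} and
  Section~\ref{sec:appl});
\item the interpolating polynomial of~\cite{ALRS,Sudan} is shown to be
  stable under noise: at every scale, its branches give short lists of
  local approximations to every $f\in\Pi_d$ (Theorem~\ref{thm:lists});
\item every multivariate polynomial is shown to be approximable,
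  outside a set of small volume and with exponentially small relative
  error, by one whose degree is smaller by a fixed proportion
  (Theorem~\ref{thm:reduce}).
\end{itemize}
The search itself is a dynamic program over a recursive dissection of
the cube, in the manner of Arora~\cite{Arora}. Measuring the
approximation by a loss in $p$ follows~\cite{Mount}.

Section~\ref{sec:lists} constructs the local lists and
Section~\ref{sec:reduce} treats the reduction of the degree. They are
combined in Section~\ref{sec:vote} into a voting system that
attains~\eqref{eq:goal}. Section~\ref{sec:appl} contains the
applications, and Section~\ref{sec:concl} discusses the limits of the
result.

\section{The interpolation method for LOVO problems}
\label{sec:lists}

We call the points $t_i$ \emph{nodes} and suppose that they are
rational and lie in $[0,1)^m$. It is convenient to let $p$ be real. If
$N_f(\lambda)$ is the number of indices with $c_i(f(t_i))\le\lambda$,
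we put
\begin{equation}\label{eq:layer}
  S_p(f)=\int_0^\infty (p-N_f(\lambda))_+\,d\lambda .
\end{equation}
This is nondecreasing in $p$, vanishes for $p\le0$ and agrees
with~\eqref{eq:lovo} for integer $p$. Until Section~\ref{sec:appl},
all residuals are of the following kind.

\begin{defn}
  A function $c_i:\R\to\Q_{\ge0}\cup\{\infty\}$ is a \emph{step
    residual} if it is constant on each component of
  $\R\setminus Y_i$, where $Y_i\subset\Q$ is a nonempty set of at most
  $K$ \emph{breakpoints}. The \emph{margin} of $f$ at $i$ is
  $\delta_i(f)=\dist(f(t_i),Y_i)$.
\end{defn}

\begin{defn}
  Let $\kappa\ge1$. The nodes are \emph{$\kappa$-spread} if every
  (half-open) dyadic cube of side $s$ contains at most
  $\kappa(1+rs^m)$ of them.
\end{defn}

A uniform grid is $2^m$-spread. The numbers $m$, $K$, $\kappa$ and
$\gamma\in(0,1)$ are fixed. The letter $C$ denotes constants that
depend only on them, and $C_m$ constants that depend only on $m$. We
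use the following consequence of~\cite[Theorem 1.1]{BL}.

\begin{proposition}\label{pro:tube}
  Let $X\subset\R^k$ be defined by polynomial equations of degree at
  most $D$ and have codimension at least $j$. The fraction of a ball
  of radius $s$ that lies within distance $\epsilon$ of $X$ is at most
  $C_k(D\epsilon/s)^j$.
\end{proposition}

The upper bound on $r$ and the lower bound on $d$ in the next
assumption will be removed in Theorem~\ref{thm:main}.

\begin{assumption}\label{ass}
  The nodes are $\kappa$-spread, $C_0d^m\le r\le2C_0d^m$ and
  $d\ge d_0$. Here $C_0$ is a sufficiently large integer constant, and
  $d_0$ is a sufficiently large constant chosen after all the others.
\end{assumption}

Let $\rho$ be the power of $1/2$ with $1\le r\rho^m<2^m$. Dyadic cubes
of side $\rho$ are called \emph{atoms}. Define
\[
  \theta=\frac{\gamma}{7\kappa(1+2^m)},\qquad
  \ell=\left\lceil (m!\,Kr/d^m)^{1/(m+1)}\right\rceil,\qquad
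  D=2\ell d .
\]
Then $\ell\le C$ and $1/(Cd)\le\rho\le C/d$. Two facts will be used
repeatedly.
\begin{itemize}
\item[(F1)] A union of atoms of volume at most $\theta$ contains at
  most $\gamma r/7$ nodes.
\item[(F2)] The atoms that meet the zero set of a nonzero real
  polynomial of degree at most $2D$ have total volume at most
  $\theta$.
\end{itemize}
The first holds because an atom contains at most $\kappa(1+2^m)$
nodes. For the second, Proposition~\ref{pro:tube} bounds the volume by
$C_mD\rho\le C_mK\,C_0^{-1/(m(m+1))}$, and $C_0$ is large.

Let $W\subset\Q[\mathrm{i}]$ consist of $d+1$ points of the closed
unit disc, one within $1/(2(d+1)^2)$ of each $(d+1)$-th root of unity.
The coefficients of a univariate polynomial $h$ of degree at most $d$
are bounded by its largest modulus at those roots. Together with
Bernstein's inequality, this gives
\begin{equation}\label{eq:interp}
  \max_{|\zeta|\le1}|h(\zeta)|\le(2d+2)\max_W|h|.
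\end{equation}
The \emph{star} of center $z_0\in\Cx^m$ and scale $s$ is the union of
the segments from $z_0$ to the \emph{tips} $z_0+2sw$, $w\in W^m$.

\begin{algo}[Local lists]\label{alg:lists}
  The input consists of the nodes, the breakpoints, $d$ and a
  precision $L_1\in\mathbb N$.
  \begin{enumerate}
  \item Find a nonzero $Q\in\Q[t,y]$, of degree at most $\ell d$ in
    $t$ and at most $\ell$ in $y$, such that $Q(t_i,y)=0$ for all $i$
    and all $y\in Y_i$. Replace $Q$ by its squarefree part, and let
    $\Delta(t)$ be the resultant in $y$ of $Q$ and $\partial_yQ$.
  \item For each dyadic cube $I\subset[0,1)^m$ of side $s\ge\rho$,
    take a rational $sd^{-m-3}$-net, of size at most $d^C$, of the
    ball of $\Cx^m$ of radius $s$ about the center of $I$.
  \item For each $z_0$ in the net whose star of scale $s$ avoids
    $\{\Delta=0\}$, and each root of $Q(z_0,\cdot)$, continue the root
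    along the star and compute its values at the tips to within
    $2^{-L_1}$. Interpolate these values by a polynomial of degree at
    most $d$ in each variable, and put its real part in the list
    $\mathcal L_I$.
  \end{enumerate}
\end{algo}

The algorithm is well defined. Step 1 has more than
$\ell^{m+1}d^m/m!\ge Kr$ unknowns. Moreover, $Q$ depends on $y$, as
otherwise it would vanish at all the nodes, against (F1) and (F2).
Hence $\Delta\not\equiv0$. Where $\Delta(z)\ne0$, the polynomial
$Q(z,\cdot)$ has full degree and simple roots.

The running time is polynomial in $L$ and $L_1$. Indeed, polynomials
in a fixed number of variables can be factored over $\Q$ in polynomial
time~\cite{Kal}. The branches over a segment are the connected
components of a semialgebraic subset of $\R^3$, and these can also be
computed in polynomial time~\cite{BPR}.

The analysis starts from an estimate in the spirit of Cartan's lemma.

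\begin{lemma}\label{lem:regular}
  There is $A_0=Cd\log d$ with the following property. Let
  $q\in\Pi_D$ be nonzero. For all $\tau\in[0,1)^m$ outside a set of
  volume $\theta/(\ell+1)$, we have $q(\tau)\neq0$ and
  \begin{equation}\label{eq:upper}
    |q(\tau+z)|\le|q(\tau)|\,e^{A_0\|z\|}\qquad(z\in\Cx^m).
  \end{equation}
  For such $\tau$, if $\|z\|\le\sigma$ and $\tau+z$ is at distance at
  least $\epsilon\in(0,\sigma]$ from the complex zeros of $q$, then
  \begin{equation}\label{eq:lower}
    |q(\tau+z)|\ge|q(\tau)|\exp\big(-CA_0\sigma\log(2D\sigma/\epsilon)\big).
  \end{equation}
\end{lemma}

\begin{proof}
  For $q(\tau)\ne0$ and $v\in[-1,1]^m$, write
  $q(\tau+\zeta v)=q(\tau)\prod_w(1-\zeta/w)$ and put
  $\Sigma(\tau,v)=\sum_w1/|w|$. Along a line parallel to $v$, with
  arclength $u$, this sum is at most $\sqrt m\sum_j1/|u-u_j|$ for at
  most $D$ fixed complex numbers $u_j$. Remove the points within
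  $1/\lambda$ of some $u_j$ and integrate over the remaining ones. By
  Markov's inequality, the set of $\tau\in[0,1)^m$ with
  $\Sigma(\tau,v)>\lambda$ has volume at most
  $C_mD\lambda^{-1}\log\lambda$ for $\lambda\ge2$.

  Take $\lambda=Cd\log d$ so that this volume is at most
  $\theta/(2\ell+2)$. By Fubini's theorem, for $\tau$ outside a set of
  volume $\theta/(\ell+1)$, at least half of the vectors $v$ satisfy
  $\Sigma(\tau,v)\le\lambda$. At these vectors, the homogeneous part
  of degree $k$ of $q(\tau+\cdot)$ has modulus at most
  $|q(\tau)|\lambda^k/k!$. By the Remez inequality~\cite{BG}, a
  polynomial of degree $k$ bounded by $1$ on half of $[-1,1]^m$ is
  bounded by $(8m)^k$ on that cube, and hence by $C_m^k$ on the unit
  ball of $\Cx^m$. Summing over $k$ gives~\eqref{eq:upper} with
  $A_0=C_m\lambda$.

  For~\eqref{eq:lower}, use the same factorization with the complex
  vector $v=z/\|z\|$ and $\zeta=\|z\|$. By~\eqref{eq:upper} and
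  Jensen's formula, at most $eA_0u$ of the zeros satisfy $|w|\le u$.
  Therefore $\sum_w1/|w|\le eA_0(1+\log D)$. Each of the at most
  $2eA_0\sigma$ factors with $|w|\le2\sigma$ has modulus at least
  $\epsilon/(2\sigma)$. Every other factor has modulus at least
  $e^{-2\sigma/|w|}$. Multiplying these bounds
  gives~\eqref{eq:lower}.
\end{proof}

In algebraic list decoding one shows that $y-f(t)$ divides $Q$. With
noise this fails. The next theorem shows that some branch of $Q=0$
still follows $f$, with an error controlled by the margin.

\begin{theorem}\label{thm:lists}
  Under Assumption~\ref{ass}, there is $A=Cd\log^2d$, with
  $A\rho\ge\log^2d$, such that the following holds. For every
  $f\in\Pi_d$ with $Q(t,f(t))\not\equiv0$, there is a set
  $\mathcal G(f)$ of at least $r-2\gamma r/7$ indices at which the
  margin of $f$ is positive. If $i\in\mathcal G(f)$,
  $\delta_i(f)\ge2^{-L_1}$ and $I\ni t_i$ is a dyadic cube of side
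  $s\in[\rho,1]$, then some $g\in\mathcal L_I$ satisfies
  \begin{equation}\label{eq:list}
    \sup_I|f-g|\le e^{As}\,\delta_i(f).
  \end{equation}
\end{theorem}

\begin{proof}
  Write $Q(t,f(t)+u)=\sum_{j=0}^\ell q_j(t)u^j$, with $q_j\in\Pi_D$
  and $q_0\not\equiv0$. Indices $j$ with $q_j\equiv0$ are ignored
  below. Call $\tau$ \emph{regular} if the conclusions of
  Lemma~\ref{lem:regular} hold for all the $q_j$. The points that are
  not regular have volume at most $\theta$. By~\eqref{eq:upper}, the
  polynomial $\psi=4A_0^2q_0^2-\|\nabla q_0\|^2$ is positive at
  regular points.

  Let $\mathcal G(f)$ consist of the indices whose atom contains a
  regular point and no zero of $\psi$. By (F1) and (F2), at most
  $2\gamma r/7$ indices are excluded. Fix $i\in\mathcal G(f)$, a
  regular point $\tau$ in its atom and a cube $I\ni t_i$ of side
  $s\ge\rho$. Put
  \[
    \mu_j=|q_j(\tau)|,\qquad \delta=\min_{j\ge1}(\mu_0/\mu_j)^{1/j}.
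  \]

  We first choose a star. The set
  $X=\{\Delta\prod_jq_j=0\}\subset\Cx^m$ has real codimension at least
  two and is defined by equations of degree at most $Cd$. Let
  $\epsilon=sd^{-m-3}$. A star is covered by $Cd^ms/\epsilon$ balls of
  radius $\epsilon$, whose centers move with $z_0$. Choose $z_0$
  uniformly in the ball of Step 2. By Proposition~\ref{pro:tube}, the
  probability that one of these centers is within $3\epsilon$ of $X$
  is at most
  \[
    Cd^m(s/\epsilon)(d\epsilon/s)^2=C/d<1 .
  \]
  Moving $z_0$ to the net, we obtain a star that is used in Step 3 and
  is at distance at least $\epsilon$ from $X$.

  This star lies within $4\sqrt m\,s$ of $\tau$. So
  Lemma~\ref{lem:regular} gives, with $\Lambda=Csd\log^2d$,
  \begin{equation}\label{eq:twosided}
    e^{-\Lambda}\mu_j\le|q_j(z)|\le e^{\Lambda}\mu_j
    \qquad\text{for all $j$ and all $z$ in the star.}
  \end{equation}
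  The upper bounds also hold at $z=t_i$. So does the lower bound for
  $j=0$, because $\psi>0$ on the atom implies $q_0\neq0$ and
  $\|\nabla\log|q_0|\|<2A_0$ there.

  Let $\Gamma=(\ell+1)e^{2\Lambda}$. For $y\in Y_i$ and $u=y-f(t_i)$
  we have $\sum_jq_j(t_i)u^j=0$, so that $\mu_j|u|^j\ge\mu_0/\Gamma$
  for some $j\ge1$. Consequently
  \begin{equation}\label{eq:margin}
    \delta_i(f)\ge\delta/\Gamma>0 .
  \end{equation}

  Next we confine a branch. The affine functions
  $x\mapsto\log\mu_j+jx$ have distinct integer slopes, so any two of
  them are within $\log\Gamma$ of each other only on an interval of
  length at most $2\log\Gamma$. Hence there is $\lambda$ with
  $\delta<\lambda\le\delta\,\Gamma^{(\ell+1)^2}$ at which one term
  $\mu_j\lambda^j$ exceeds all the others by a factor $\Gamma$. Since
  $\lambda>\delta$, this term has $j\ge1$. By~\eqref{eq:twosided} and
  Rouch\'e's theorem, for every $z$ in the star the polynomial
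  $u\mapsto Q(z,f(z)+u)$ has a root in $|u|<\lambda$ and no root on
  $|u|=\lambda$.

  Thus some root of $Q(z_0,\cdot)$ starts within $\lambda$ of
  $f(z_0)$, and its continuation stays within $\lambda$ of $f$ on the
  whole star. Let $g\in\mathcal L_I$ be the polynomial produced from
  this root. The cube $I$ lies in the polydisc of radius $2s$ about
  $z_0$. Applying~\eqref{eq:interp} in each variable, and
  then~\eqref{eq:margin}, we get
  \[
    \sup_I|f-g|\le(2d+2)^m(\lambda+2^{-L_1})
    \le(2d+2)^m\big(\Gamma^{(\ell+1)^2+1}+1\big)\,\delta_i(f).
  \]
  As $\ell\le C$ and $sd\ge1/C$, this proves~\eqref{eq:list}.
\end{proof}

\section{The reduction of the degree}
\label{sec:reduce}

Local models will be joined by polynomial cutoffs, and this raises the
degree. In order to stay in $\Pi_d$, we show that a fixed proportion
of the degree can be released beforehand. The idea is to remove the
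highest homogeneous components of a polynomial by applying a function
of the Euler operator. This section is independent of
Section~\ref{sec:lists}, and it begins with two lemmas in one complex
variable.

\begin{lemma}\label{lem:tangent}
  Let $v\not\equiv-\infty$ be subharmonic in $\Cx$. For almost every
  $x\in\R$, the value $v(x)$ is finite and there are $\beta\in\R$ and
  $B\ge0$ such that
  \[
    v(x+\zeta)\le v(x)+\beta\re\zeta+B|\im\zeta|+o(|\zeta|)
    \qquad(\zeta\to0).
  \]
\end{lemma}

\begin{proof}
  By the Riesz decomposition on a large disc, it suffices to treat
  $v(\zeta)=\int\log|\zeta-w|\,d\mu(w)$, where $\mu$ is a finite
  positive measure with compact support. Let $w^-$ be whichever of $w$
  and $\bar w$ lies in the closed lower half-plane, and put
  $\Phi(\zeta)=\int\log|\zeta-w^-|\,d\mu(w)$. Then
  $v(x+\mathrm iy)\le\Phi(x+\mathrm i|y|)$, and $\Phi(x+\mathrm iy)$
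  decreases to $v(x)$ as $y\downarrow0$.

  In the upper half-plane, the function
  $\Phi_x-\mathrm i\Phi_y=\int(\zeta-w^-)^{-1}d\mu(w)$ is holomorphic
  and has nonpositive imaginary part. By Fatou's theorem it has a
  finite nontangential limit at almost every $x$. At such a point
  $v(x)$ is finite, and
  $\Phi(x+\zeta)=v(x)+\beta\re\zeta+B\im\zeta+o(|\zeta|)$ in each
  nontangential cone, with $B\ge0$. For any $\eta>0$ and any $\zeta$,
  monotonicity gives
  \begin{align*}
    v(x+\zeta)&\le\Phi\big(x+\re\zeta+\mathrm i(|\im\zeta|+\eta|\zeta|)\big)\\
    &=v(x)+\beta\re\zeta+B|\im\zeta|+B\eta|\zeta|+o(|\zeta|).
  \end{align*}
  Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

For $B\ge2$, $\beta\in\R$ and an entire function $F$, we write
$\partial F=F'$ and
\begin{gather*}
  \mathcal B=\{\beta\in[-B,B]:|\beta-1|\ge2/B\},\\
  w_\beta(\zeta)=e^{\beta\re\zeta+B|\im\zeta|},\qquad
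  \|F\|_{\beta,\sigma}=\max_{|\zeta|\le\sigma}|F(\zeta)|/w_\beta(\zeta).
\end{gather*}

\begin{lemma}\label{lem:operator}
  For each $B\ge2$ there are $M>0$ and a polynomial $P_0$ with
  $P_0(1)=1$ such that
  \[
    \|P_0(\partial)F\|_{\beta,\sigma}\le\tfrac12\|F\|_{\beta,\sigma+M}
  \]
  for all $\beta\in\mathcal B$, all $\sigma\ge0$ and all entire $F$.
\end{lemma}

\begin{proof}
  Let $\mathcal K$ be the closed $1/B$-neighborhood of
  $\mathcal B+\mathrm i[-B,B]$. It consists of two compact convex
  sets, strictly separated by the line $\re z=1$. By Runge's theorem
  there are polynomials $P_0$ with $P_0(1)=1$ that are arbitrarily
  small on $\mathcal K$.

  Suppose that $|F|\le w_\beta$ in all of $\Cx$. The Borel transform
  $\hat F$ is then holomorphic off the segment
  $\beta+\mathrm i[-B,B]$, and its expression as a Laplace integral
  bounds it by the inverse of the distance to that segment. P\'olya's
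  representation~\cite[Section 5.3]{Boas} reads
  $F(\zeta)=\frac1{2\pi\mathrm i}\oint\hat F(z)e^{z\zeta}dz$, and we
  take the contour at distance $1/B$ from the segment. So we can fix
  $P_0$ such that $|P_0(\partial)F(0)|\le1/4$ for all such $F$ and all
  $\beta\in\mathcal B$.

  It follows that, for some $M$, the bound $\|F\|_{\beta,M}\le1$ with
  $\beta\in\mathcal B$ implies $|P_0(\partial)F(0)|\le1/2$. Otherwise,
  Montel's theorem and the compactness of $\mathcal B$ would give a
  limit function violating the bound $1/4$. To finish, apply this to
  the translates of $F$ and use
  $w_\beta(\zeta+\zeta')\le w_\beta(\zeta)w_\beta(\zeta')$.
\end{proof}

\begin{theorem}\label{thm:reduce}
  For all $m\ge1$ and $\theta>0$ there is $\nu\in(0,1)$ with the
  following property. For every $d\ge1/\nu$ and every $h\in\Pi_d$,
  there is a real polynomial $\tilde h$ of degree at most $(1-\nu)d$
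  such that
  \[
    |h(t)-\tilde h(t)|\le e^{-\nu d}\,|h(t)|
  \]
  for all $t\in[0,1]^m$ outside a set of volume at most $\theta$.
\end{theorem}

\begin{proof}
  Suppose not. Then for each $j\ge2$ there are $d_j\ge j$ and
  $h_j\in\Pi_{d_j}$ for which no $\tilde h$ exists with $\nu=1/j$. We
  will find a fixed $\nu>0$ that works for infinitely many $h_j$. This
  is a contradiction, because the requirement on $\tilde h$ weakens as
  $\nu$ decreases.

  \emph{The limit function.} Normalize $\max_{[0,1]^m}|h_j|=1$. The
  plurisubharmonic functions $u_j=d_j^{-1}\log|h_j|$ are locally
  uniformly bounded above in $\Cx^m$ and have maximum $0$ on the cube.
  By~\cite[Theorems 3.2.12 and 3.2.13]{Hor}, a subsequence converges
  in $L^1_{\rm loc}(\Cx^m)$ to a plurisubharmonic function $V$, and
  \begin{equation}\label{eq:hartogs}
    \limsup_j\ \max_X(u_j-w)\le\max_X(V-w)
  \end{equation}
  for every compact set $X$ and every continuous function $w$ on $X$.

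  We also need convergence on the real cube. Put
  $U_j(z)=\int_{[0,1]^m}u_j(z+t)\,dt$, and define $U$ from $V$ in the
  same way. The function $\zeta\mapsto\int_0^1\log|\zeta+x|\,dx$ is
  uniformly continuous in $\Cx$. Factoring $h_j$ in one variable at a
  time therefore shows that the $U_j$ are equicontinuous. They
  converge to $U$ in $L^1_{\rm loc}$, so they converge locally
  uniformly to a plurisubharmonic function that equals $U$ almost
  everywhere, and hence everywhere. In particular,
  $\int u_j\to\int V>-\infty$, where the integrals are over the cube.

  On the cube we have $u_j\le0$, and $\limsup u_j\le V$
  by~\eqref{eq:hartogs}. Dominated convergence gives
  $\int(u_j-V)_+\to0$. Thus $u_j\to V$ in $L^1([0,1]^m)$, and, along a
  further subsequence, almost everywhere on the cube.

  \emph{The choice of a center.} Fix a real unit vector $v$ and apply
  Lemma~\ref{lem:tangent} to $V$ on the complexifications of the real
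  lines parallel to $v$. For almost every $t$ in the cube we obtain a
  bound for $V(t+\zeta v)$, with some coefficient $\beta'$ of
  $\re\zeta$. If $t^0=t-\sigma v$, then
  $t^0+e^s(t-t^0)=t+\sigma(e^s-1)v$, and $\sigma\beta'=1$ for at most
  one $\sigma$. By Fubini's theorem we can therefore fix $t^0\in\R^m$
  such that, for almost every $t$ in the cube, there are $\beta\ne1$
  and $B$ with
  \begin{equation}\label{eq:ray}
    V\big(t^0+e^s(t-t^0)\big)\le V(t)+\beta\re s+B|\im s|+o(|s|)
    \qquad(s\in\Cx,\ s\to0).
  \end{equation}
  (The sets defined by such conditions are projections of Borel sets,
  so they are measurable.)

  Choose $B\ge2$ so large that, outside a set of volume $\theta/3$,
  \eqref{eq:ray} holds with this $B$ and some
  $\beta=\beta(t)\in\mathcal B$. Take $M$ and $P_0$ from
  Lemma~\ref{lem:operator}. Then choose $\epsilon\in(0,1)$ such that,
  outside a further set of volume $\theta/3$, the error term
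  in~\eqref{eq:ray} is at most $\epsilon/(30M)$ for $|s|\le\epsilon$.

  Write $h=h_j$, $d=d_j$ and $F(\zeta)=h(t^0+e^{\zeta/d}(t-t^0))$.
  By~\eqref{eq:hartogs} and $u_j(t)\to V(t)$, almost every remaining
  $t$ satisfies
  \begin{equation}\label{eq:Fnorm}
    \|F\|_{\beta,\epsilon d}\le e^{\epsilon d/(10M)}|h(t)|
  \end{equation}
  for all large $j$. Hence, for each large $j$, \eqref{eq:Fnorm} holds
  outside a set of total volume $\theta$.

  \emph{The approximation.} Choose $\xi\in(0,1)$ with $|P_0|\ge3/4$ on
  $|z-1|\le\xi$. For $0<\nu<\min\{\xi,\epsilon\}/2$, put
  $k=\lceil\nu d\rceil$ and $N=\lfloor\epsilon d/(2M)\rfloor$. Let
  $P_1$ be the polynomial of degree less than $k$ that interpolates
  $P_0^{-N}$ at the points $1-l/d$, $0\le l<k$. Cauchy's formula on
  $|z-1|=\xi$ bounds the divided difference of order $l$ by
  $2(4/3)^N(2/\xi)^l$. By Newton's formula, the absolute values of the
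  coefficients of $P_1$ then sum to at most $(4/3)^N(4/\xi)^k$.

  Let $P=P_1P_0^N$, let $h^{[l]}$ be the component of $h$ that is
  homogeneous of degree $l$ in $t-t^0$, and define
  \[
    \tilde h=\re\sum_{l=0}^d\big(1-P(l/d)\big)h^{[l]} .
  \]
  Since $P(l/d)=1$ for $d-k<l\le d$, the degree of $\tilde h$ is at
  most $d-k\le(1-\nu)d$. Since
  $F(\zeta)=\sum_lh^{[l]}(t)e^{l\zeta/d}$, we have
  $h(t)-\tilde h(t)=\re P(\partial)F(0)$.

  By Cauchy's estimates on $|\zeta|=k$, the derivatives at $0$ of
  order less than $k$ of an entire function $G$ are bounded by
  $e^{2Bk}\|G\|_{\beta,k}$. We apply this to $G=P_0(\partial)^NF$ and
  use Lemma~\ref{lem:operator} $N$ times, obtaining
  \[
    |h(t)-\tilde h(t)|\le(2/3)^N(4e^{2B}/\xi)^k\,\|F\|_{\beta,k+NM}.
  \]
  For large $d$ we have $k+NM\le\epsilon d$ and
  $(2/3)^N\le e^{-\epsilon d/(5M)}$. By~\eqref{eq:Fnorm}, the right
  side is at most $e^{-\epsilon d/(10M)}(4e^{2B}/\xi)^k|h(t)|$. For a
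  small enough fixed $\nu$ and all large $j$, this is at most
  $e^{-\nu d}|h(t)|$, which gives the contradiction.
\end{proof}

\section{The voting system}
\label{sec:vote}

The error factor $e^{As}$ of the local lists is too large for a cutoff
of degree less than $d$ to absorb at scale $s$. We therefore describe
a model on a cube by its behavior on cells that are $b$ times smaller.
Two models with the same description are then close enough to be
joined, and a polylogarithmic $b$ suffices.

Let Assumption~\ref{ass} hold, and let $\nu$ be given by
Theorem~\ref{thm:reduce} for the value of $\theta$ in
Section~\ref{sec:lists}. Put $H=\log_2(1/\rho)$. Let $\eta$ be the
largest power of $1/2$ with $2m\eta H\le\theta$, let $b$ be the least
power of $2$ that is at least $\max\{1/\eta,\,16mHA/(\eta\nu d)\}$,
and let $k=\lceil2A/(b\eta)\rceil$. Since $d\ge d_0$,
\begin{equation}\label{eq:params}
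  b\le C\log^4d,\quad b\rho<1,\quad
  mH(4k+1)\le\nu d,\quad 4e^{A/b-\nu d}<1/2 .
\end{equation}
We also write $d'=\lfloor(1-\nu)d\rfloor$.

The value $S_p(f)$ depends only on the signs of $f(t_i)-y$ for
$y\in Y_i$. Each realizable sign pattern is a system of rational
linear equations and strict inequalities, so $S_p$ has a rational
minimizer of size $L^C$. Fix $L_1=L^C$ such that the nonzero margins
of polynomials of that size lie in $[2^{1-L_1},2^{L_1-1}]$.

Consider the tree of dyadic cubes with root $[0,1)^m$ and leaves of
side $b\rho$. Let $J$ be an internal cube, of side $s$ and center $z$.
Its \emph{cells} are its $b^m$ dyadic subcubes of side $s/b$. Its
\emph{strip} consists of the points $t\in J$ for which some coordinate
of $t-z$ lies in $[-\eta s,\eta s)$. A strip is a union of cells. All
the strips together have volume at most $2m\eta H\le\theta$, so they
contain at most $\gamma r/7$ nodes.

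\begin{defn}
  A \emph{ballot} on an internal cube $J$ of side $s$ marks some cells
  $I$ of $J$ outside its strip, each with a pair
  $(g_I,\varepsilon_I)$. Here $g_I\in\mathcal L_I$, and
  $\varepsilon_I$ is a power of $2$ in $[2^{-L_1},2^{L_1}]$. A
  polynomial $g$ \emph{obeys} the ballot if
  \[
    |g(t_i)-g_I(t_i)|\le2\varepsilon_Ie^{As/b}
  \]
  for every node $t_i$ in every marked cell $I$.
\end{defn}

\begin{defn}
  Let $g_0\in\Pi_d$. A \emph{plan} based on $g_0$ consists of a ballot
  on each internal cube, a set $T$ of indices, and a polynomial
  $f_Z\in g_0+\Pi_{d'}$ for each leaf $Z$, such that:
  \begin{itemize}
  \item[(i)] $f_Z$ obeys the ballots of all the ancestors of $Z$;
  \item[(ii)] if $i\in T$ and $t_i\in Z$, then in each of those
    ballots the cell $I$ containing $t_i$ is marked, and
    $\delta_i(f_Z)\ge\varepsilon_I$.
  \end{itemize}
  Its \emph{size} is $|T|$ and its \emph{cost} is
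  $\sum_Z\sum_{i\in T,\,t_i\in Z}c_i(f_Z(t_i))$.
\end{defn}

\begin{algo}[Voting]\label{alg:vote}
  The input consists of the nodes, the step residuals and $d$.
  \begin{enumerate}
  \item Run Algorithm~\ref{alg:lists}. Store every rational
    $f\in\Pi_d$ for which $y-f(t)$ divides $Q$.
  \item For each ballot on the root, find by linear programming some
    $g_0\in\Pi_d$ that obeys it, if there is one.
  \item For each such $g_0$ and each attainable size, find a plan of
    least cost based on $g_0$. Join its leaves by
    Lemma~\ref{lem:join} and store the result.
  \item For each $p$, return a stored polynomial $g_p$ with the least
    value of $S_{p-\gamma r}$.
  \end{enumerate}
\end{algo}

\begin{lemma}\label{lem:join}
  From a plan with rational data one can compute, in polynomial time,
  $g\in\Pi_d$ such that $\sum_{i\in T}c_i(g(t_i))$ equals the cost of
  the plan.
\end{lemma}

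\begin{proof}
  Let $0<\omega\le1$ and let $\mathsf T_k$ be the Chebyshev
  polynomial. The even polynomial $\mathsf T_k(1+\omega^2-u^2)^2$ is
  at most $1$ for $\omega\le|u|\le1$, and at least
  $\frac14(1+\omega)^{2k}\ge\frac14e^{k\omega}$ for $|u|\le\omega/2$.
  Let $\chi$ be its primitive, normalized by $\chi(-1)=0$ and
  $\chi(1)=1$. Then $\chi$ has degree $4k+1$, takes values in $[0,1]$
  on $[-1,1]$, and satisfies
  \[
    \chi(u)+\chi(-u)\equiv1,\qquad
    \chi(u)\le4\omega^{-1}e^{-k\omega}\quad(-1\le u\le-\omega).
  \]

  For an internal cube $J$ of side $s$ and center $z$, take
  $\omega=\eta s$. To each child $J'$ assign the product $\chi_{J'}$
  of the $m$ factors $\chi(\pm u)$, where $u$ runs over the
  coordinates of $t-z$ and each sign is chosen so that $\pm u\ge0$ on
  $J'$. These polynomials sum to $1$ identically and are nonnegative
  on $[0,1]^m$. Starting from the leaves, define
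  $f_J=\sum_{J'}\chi_{J'}f_{J'}$, and let $g$ be the result at the
  root. We have $f_J-g_0=\sum_{J'}\chi_{J'}(f_{J'}-g_0)$, so $g-g_0$
  has degree at most $d'+mH(4k+1)\le d$.

  Let $i\in T$ and $t_i\in Z\subset J'\subset J$, with $J'$ a child of
  $J$, and let $I$ be the cell of $J$ containing $t_i$. For every
  child $J''$ of $J$, the number $f_{J''}(t_i)$ is a convex
  combination of values at $t_i$ of polynomials that obey the ballot
  on $J$. Hence these numbers lie in an interval of length
  $4\varepsilon_Ie^{As/b}$. As $t_i$ is outside the strip,
  $1-\chi_{J'}(t_i)\le4m(\eta s)^{-1}e^{-k\eta s}$. Using
  $k\eta\ge2A/b$, $\eta s\ge s/b\ge\rho$ and $A\rho\ge\log^2d$, we
  obtain
  \[
    |f_J(t_i)-f_{J'}(t_i)|\le16m\rho^{-1}e^{-A\rho}\varepsilon_I
    \le\frac{\delta_i(f_Z)}{2H}.
  \]
  The leaf $Z$ has at most $H$ ancestors, so
  $|g(t_i)-f_Z(t_i)|\le\delta_i(f_Z)/2$. Therefore $g(t_i)$ and
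  $f_Z(t_i)$ lie in the same component of $\R\setminus Y_i$.
\end{proof}

\begin{lemma}\label{lem:core}
  Under Assumption~\ref{ass}, Algorithm~\ref{alg:vote} runs in time
  $L^{C\log^{4m+1}d}$ and its output satisfies~\eqref{eq:goal}.
\end{lemma}

\begin{proof}
  A cube has at most $L^{Cb^m}$ ballots. Given the ballots on the
  ancestors of a cube, we compute recursively the least cost inside it
  for each size. At an internal cube we try every ballot, solve the
  children independently, and combine their tables. A leaf contains at
  most $Cb^m$ nodes. For each of them we decide whether it belongs to
  $T$ and, if so, which component of $\R\setminus Y_i$ contains
  $f_Z(t_i)$. These choices fix the size and the cost, and the
  existence of $f_Z$ becomes a linear feasibility problem of size
  $L^C$. The total time is $L^{Cb^mH}$, which gives the stated bound.

  Now fix $p$ and a rational minimizer $f$ of $S_p$ of size $L^C$. If
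  $Q(t,f(t))\equiv0$, then $f$ is stored in Step 1. So suppose that
  $Q(t,f(t))\not\equiv0$.

  We use the following observation twice. Let $f^*\in\Pi_d$ satisfy
  $Q(t,f^*(t))\not\equiv0$. Let $\mathcal N\subset\mathcal G(f^*)$ be
  a set of indices whose nodes are outside the strips and whose
  margins $\delta_i(f^*)$ lie in $[2^{-L_1},2^{L_1}]$. In each cell
  $I$ that contains a node of $\mathcal N$, choose such a node $t_i$
  of least margin. Mark $I$ with the polynomial given
  by~\eqref{eq:list} and with the power of $2$ for which
  $\varepsilon_I\le\delta_i(f^*)<2\varepsilon_I$. Then $f^*$ obeys all
  the resulting ballots, and $\delta_j(f^*)\ge\varepsilon_I$ for every
  $j\in\mathcal N$ with $t_j\in I$.

  First take $f^*=f$, and let $\mathcal N_1$ be $\mathcal G(f)$
  without the nodes in the strips. It omits at most $3\gamma r/7$
  indices. For the resulting ballot on the root, Step 2 finds some
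  $g_0$, and $h=f-g_0$ satisfies
  \[
    |h(t_i)|\le4e^{A/b}\delta_i(f)\qquad(i\in\mathcal N_1).
  \]
  Let $\tilde h\in\Pi_{d'}$ be given by Theorem~\ref{thm:reduce}, and
  put $f'=g_0+\tilde h$. An atom that meets the set
  $\{(h-\tilde h)^2>e^{-2\nu d}h^2\}$ either lies inside this set or
  meets the zero set of the nonzero polynomial
  $(h-\tilde h)^2-e^{-2\nu d}h^2$. By (F1) and (F2), such atoms
  contain at most $2\gamma r/7$ nodes. Remove these from
  $\mathcal N_1$ to get $\mathcal N_2$. By~\eqref{eq:params},
  \begin{equation}\label{eq:close}
    |f(t_i)-f'(t_i)|<\delta_i(f)/2\qquad(i\in\mathcal N_2).
  \end{equation}
  At most $\ell$ constants $a$ satisfy $Q(t,f'(t)+a)\equiv0$. After
  adding a small constant to $f'$, we may thus assume
  both~\eqref{eq:close} and $Q(t,f'(t))\not\equiv0$. On
  $\mathcal N_2$, the polynomials $f$ and $f'$ have the same
  residuals, and the margins of $f'$ lie in $[2^{-L_1},2^{L_1}]$.

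  Now apply the observation to $f^*=f'$ and
  $\mathcal N_3=\mathcal N_2\cap\mathcal G(f')$, which omits at most
  $\gamma r$ indices. Choose $p$ indices giving the $p$ smallest
  residuals of $f$, and let $T$ consist of those that lie in
  $\mathcal N_3$. With $f_Z=f'$ on every leaf, we obtain a plan based
  on $g_0$, of size at least $p-\gamma r$ and cost at most $S_p(f)$.
  Step 3 finds a plan of the same size and no greater cost. By
  Lemma~\ref{lem:join}, it stores some $g\in\Pi_d$ with
  $S_{p-\gamma r}(g)\le S_{|T|}(g)\le S_p(f)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
  Fix $m$, $K$, $\kappa$ and $\gamma\in(0,1)$. There are a constant
  $C$ and a randomized algorithm with the following property. The
  input, of $L$ bits, consists of $d\ge1$, of
  $r\ge C\binom{m+d}{m}$ rational $\kappa$-spread nodes in $[0,1)^m$,
  and of step residuals with at most $K$ breakpoints each. The
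  algorithm runs in time $L^{C\log^{4m+1}(d+1)}$ and, with probability
  at least $0.9$, returns $g_1,\dots,g_r\in\Pi_d$ such that
  \[
    S_{p-\gamma r}(g_p)\le\min_{f\in\Pi_d}S_p(f),\qquad p=1,\dots,r .
  \]
\end{theorem}

\begin{proof}
  We pass to a subsample. Let $r_0=C_0d^m$, where $C_0$ is large
  enough for Assumption~\ref{ass} with $3\kappa$ in place of $\kappa$.
  We may assume $r\ge r_0$. Order the nodes so that those in any
  dyadic cube are consecutive. Put $a=\lfloor r/r_0\rfloor$, form
  $r'=\lfloor r/a\rfloor\in[r_0,2r_0]$ consecutive blocks of $a$
  indices, and choose one index from each block, uniformly and
  independently. A dyadic cube of side $s$ receives at most
  $2+\kappa(1+rs^m)/a\le3\kappa(1+r's^m)$ chosen nodes, so the sample
  is $3\kappa$-spread.

  Consider the sets $\{i:c_i(f(t_i))\le\lambda\}$, as $f$ and
  $\lambda$ vary. On $v\ge n$ indices, such a set is determined by the
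  signs of at most $Kv$ affine functions of the $n$ coefficients of
  $f$ and by one of $v+1$ choices for $\lambda$. This gives at most
  $(v+1)(Cv/n)^n$ sets, so the VC dimension is at most $Cn$, with $C$
  depending only on $K$. Let primes refer to the sample. The VC
  inequality~\cite[Theorem 8.3.23]{Ver} bounds the expected uniform
  deviation of $N'_f(\lambda)/r'$ from its mean by $C\sqrt{n/r'}$; its
  proof by symmetrization uses only independence. That mean is within
  $1/r_0$ of $N_f(\lambda)/r$. Hence, for large $C_0$, with
  probability at least $0.9$,
  \[
    |N'_f(\lambda)/r'-N_f(\lambda)/r|\le\gamma
    \qquad\text{for all $f$ and $\lambda$}.
  \]

  If $d\ge d_0$, run Algorithm~\ref{alg:vote} on the sample. If
  $d<d_0$, the sample has bounded size, and we minimize exactly by
  testing all sign patterns with linear programming. Given $p$, let
  $p'=\lfloor(p/r-\gamma)r'\rfloor$ and let $g$ be the polynomial
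  obtained for $p'$ (any polynomial if $p'\le0$).
  By~\eqref{eq:layer}, Lemma~\ref{lem:core} and $r'\ge1/\gamma$, every
  $f\in\Pi_d$ satisfies
  \[
    \frac{S_{p-4\gamma r}(g)}{r}\le\frac{S'_{p'-\gamma r'}(g)}{r'}
    \le\frac{S'_{p'}(f)}{r'}\le\frac{S_p(f)}{r}.
  \]
  Replacing $\gamma$ by $\gamma/4$ completes the proof.
\end{proof}

\section{Applications to robust fitting}
\label{sec:appl}

\subsection{Nonlinear least squares}

We say that functions $c_i:\R\to[0,\infty)$ are \emph{admissible} if,
for rationals $0<\lambda<\lambda'$, one can compute in polynomial time
a union $U$ of at most $K$ intervals, with rational or infinite
endpoints, such that
$\{c_i\le\lambda\}\subset U\subset\{c_i\le\lambda'\}$. This holds for
$c_i(u)=\frac12(y_i-\Psi(u))^2$ with $y_i\in\Q$, when $\Psi(u)$ is
$u$, $|u|$, $e^u$ or $1/(1+e^{-u})$. Here $L$ may be any upper bound
for the size of the input and for $\log_2\max_ic_i(0)$.

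\begin{corollary}\label{cor:ls}
  Theorem~\ref{thm:main} holds for admissible residuals, with the
  conclusion
  \[
    S_{p-\gamma r}(g_p)\le\inf_{f\in\Pi_d}S_p(f)+2^{-L}.
  \]
  For $c_i(u)=\frac12(y_i-u)^2$, the term $2^{-L}$ can be omitted.
\end{corollary}

\begin{proof}
  We may take $\gamma$ rational and $r\ge2/\gamma$. Let $\tau$ be a
  power of $2$ and put $w=\gamma\tau/4$. For
  $1\le j\le\lceil4/\gamma\rceil$, compute a set $U_{ij}$ between
  $\{c_i\le jw\}$ and $\{c_i\le(j+1)w\}$. Define
  $\tilde c_i(u)=\min\{(j+1)w:u\in U_{ij}\}$, with
  $\min\emptyset=\infty$. These are step residuals with a bounded
  number of breakpoints. They satisfy $c_i\le\tilde c_i$, and
  $\tilde c_i\le c_i+2w$ wherever $c_i\le\tau$. Let $\tilde S_p$ be
  their LOVO function.

  Put $a=\lceil\gamma r\rceil$ and suppose $p>a$, the other case being
  trivial. Take $f$ with $S_p(f)\le\inf S_p+2^{-L-1}$. Let $\tau^*$ be
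  its $(p-a)$-th smallest residual, so that
  $S_p(f)\ge S_{p-a}(f)+a\tau^*$. If $\tau$ is the least power of $2$
  that is at least $\max\{\tau^*,2^{-L-1}/r\}$, then
  \[
    \tilde S_{p-a}(f)\le S_{p-a}(f)+2wr\le S_p(f)+2^{-L-1}.
  \]
  Since $\tau^*\le r2^L+1$, there are $O(L)$ possible values of
  $\tau$. Apply Theorem~\ref{thm:main} to each of them, with
  $O(\log L)$ repetitions, and keep the output with the least value of
  the corresponding $\tilde S_{p-a-\gamma r}$. As $S\le\tilde S$, this
  proves the first claim with $3\gamma$ in place of $\gamma$.

  For the second claim, use the first with $\gamma/2$, and refit $g_p$
  by least squares on its $\lceil p-\gamma r\rceil$ best points. The
  resulting sum of residuals and $\min S_p$ are both optimal values of
  least squares problems on subsets of the data. So they are rationals
  of polynomial size. After a polynomial increase of $L$, their
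  difference cannot lie in $(0,2^{-L}]$.
\end{proof}

In particular, for polynomial least squares, the computed values $\hat
V(p)$ and the true optimal values $V(p)=\min S_p$ satisfy
$V(p)\le\hat V(p)\le V(p+\lceil\gamma r\rceil)$ whenever
$p+\lceil\gamma r\rceil\le r$. The value of $p$ at which $V$ crosses
any given level is thus located to within $\lceil\gamma r\rceil$. This
is the information needed to estimate the number of outliers, and it
is obtained without knowing the size of the noise.

\subsection{Maximum consensus and classification}

\begin{corollary}\label{cor:cons}
  Under the hypotheses of Theorem~\ref{thm:main}, let each
  $U_i\subset\R$ be a union of a bounded number of intervals with
  rational or infinite endpoints. In the same time, and with the same
  probability, one finds $g\in\Pi_d$ such that
  \[
    \#\{i:g(t_i)\in U_i\}\ge\max_{f\in\Pi_d}\#\{i:f(t_i)\in U_i\}-\gamma r .
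  \]
\end{corollary}

\begin{proof}
  Take $c_i=0$ on $U_i$ and $c_i=1$ elsewhere. If $p$ is the maximum
  on the right, then $\min S_p=0$, so $S_{p-\gamma r}(g_p)=0$. Return
  the best of $g_1,\dots,g_r$.
\end{proof}

With $U_i=[y_i-\delta,y_i+\delta]$, this is the optimization version
of the problem of Arora and Khot~\cite{AK}, in $m$ variables, with no
loss in the degree or in the tolerance. With half-lines, it is a
classification problem. The polynomial regression method for agnostic
learning~\cite{KKMS} returns a hypothesis of larger degree than its
competitors, whereas the next result is proper.

\begin{corollary}\label{cor:learn}
  Fix $m$, $\kappa$ and $\gamma$. Consider any distribution on
  $[0,1)^m\times\{-1,1\}$ whose first marginal has density at most
  $\kappa$. From $O(n)$ samples and in time
  $\exp(O(\log^{4m+2}(d+1)))$ one finds, with probability at least
  $2/3$, some $g\in\Pi_d$ whose sign has classification error within
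  $\gamma$ of the best over $\Pi_d$.
\end{corollary}

\begin{proof}
  Draw $r=Cn$ samples and move each one to the lowest corner of its
  atom. By Proposition~\ref{pro:tube}, this rounding changes the true
  error of every classifier in the class by at most
  $C_m\kappa d\rho\le\gamma$. By the VC inequality, with probability
  at least $0.9$ all the empirical errors are within $\gamma$ of the
  true ones.

  The atom of a given sample contains on average at most
  $1+2^m\kappa$ samples. Hence, with probability at least $0.9$, at
  most $\gamma r$ samples lie in atoms holding more than
  $\kappa'=10(1+2^m\kappa)/\gamma$ of them. Discard these. For
  $\gamma\le1/2$, the remaining nodes are $2\kappa'$-spread. Apply
  Corollary~\ref{cor:cons} and rescale $\gamma$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

We have shown that LOVO problems with a polynomial predictor in a
fixed number of regressors can be solved globally, for all numbers of
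trusted points, in quasi-polynomial time. The price is a loss of
$\gamma r$ trusted points. The degree of the model is preserved, the
residuals may be nonlinear, and the responses are unrestricted. For
these models, the exponential dependence on the number of parameters
in random sampling and in the Hough transform is therefore avoidable.

The result concerns complexity, and Algorithm~\ref{alg:vote} is not a
practical replacement for the local solver of~\cite{CLSS}. The
constant $\nu$ comes from a compactness argument, so we have no
explicit bound for the dependence on $\gamma$. The hypothesis on the
nodes excludes data concentrated near a curve, as in circle detection,
and the function $\Psi$ carries no unknown parameters of its own. We
do not know whether Theorem~\ref{thm:main}, in its full generality,
holds with a polynomial running time.

\begin{thebibliography}{99}

\bibitem{AMMY} R.~Andreani, J.~M. Mart\'inez, L.~Mart\'inez and
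  F.~S. Yano. Low order-value optimization and applications.
  \emph{J. Global Optim.} 43, 2009.

\bibitem{ALRS} S.~Ar, R.~J. Lipton, R.~Rubinfeld and M.~Sudan.
  Reconstructing algebraic functions from mixed data. \emph{FOCS},
  1992.

\bibitem{Arora} S.~Arora. Polynomial time approximation schemes for
  Euclidean traveling salesman and other geometric problems.
  \emph{J. ACM} 45, 1998.

\bibitem{AK} S.~Arora and S.~Khot. Fitting algebraic curves to noisy
  data. \emph{J. Comput. Syst. Sci.} 67, 2003.

\bibitem{ABBGK} V.~Arora, A.~Bhattacharyya, M.~Boban, V.~Guruswami and
  E.~Kelman. Outlier robust multivariate polynomial regression.
  \emph{ESA}, 2024.

\bibitem{BL} S.~Basu and A.~Lerario. Hausdorff approximations and
  volume of tubes of singular algebraic sets. arXiv:2104.05053.

\bibitem{BPR} S.~Basu, R.~Pollack and M.-F. Roy. \emph{Algorithms in
    Real Algebraic Geometry}, 2nd ed. Springer, 2006.

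\bibitem{Boas} R.~P. Boas. \emph{Entire Functions}. Academic Press,
  1954.

\bibitem{BFLL} A.~Bouland, B.~Fefferman, Z.~Landau and Y.~Liu. Noise
  and the frontier of quantum supremacy. arXiv:2102.01738.

\bibitem{BG} Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem
  for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 1973.

\bibitem{CLSS} E.~V. Castelani, R.~Lopes, W.~V.~I. Shirabayashi and
  F.~N.~C. Sobral. A robust method based on LOVO functions for solving
  least squares problems. arXiv:1911.13078.

\bibitem{DH} R.~O. Duda and P.~E. Hart. Use of the Hough
  transformation to detect lines and curves in pictures.
  \emph{Commun. ACM} 15, 1972.

\bibitem{FB} M.~A. Fischler and R.~C. Bolles. Random sample consensus.
  \emph{Commun. ACM} 24, 1981.

\bibitem{GR} V.~Guruswami and P.~Raghavendra. Hardness of learning
  halfspaces with noise. \emph{SIAM J. Comput.} 39, 2009.

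\bibitem{GZ} V.~Guruswami and D.~Zuckerman. Robust Fourier and
  polynomial curve fitting. \emph{FOCS}, 2016.

\bibitem{Hor} L.~H\"ormander. \emph{Notions of Convexity}.
  Birkh\"auser, 1994.

\bibitem{KKMS} A.~T. Kalai, A.~R. Klivans, Y.~Mansour and
  R.~A. Servedio. Agnostically learning halfspaces. \emph{SIAM
    J. Comput.} 37, 2008.

\bibitem{Kal} E.~Kaltofen. Polynomial-time reductions from
  multivariate to bi- and univariate integral polynomial
  factorization. \emph{SIAM J. Comput.} 14, 1985.

\bibitem{KKP} D.~Kane, S.~Karmalkar and E.~Price. Robust polynomial
  regression up to the information theoretic limit. \emph{FOCS}, 2017.

\bibitem{MGM} X.~Meng, A.~G\'omez and R.~Mazumder. Computation of
  least trimmed squares: a branch-and-bound framework with hyperplane
  arrangement enhancements. arXiv:2604.11584.

\bibitem{Mount} D.~M. Mount, N.~S. Netanyahu, C.~D. Piatko,
  R.~Silverman and A.~Y. Wu. On the least trimmed squares estimator.
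  \emph{Algorithmica} 69, 2014.

\bibitem{Rou} P.~J. Rousseeuw. Least median of squares regression.
  \emph{J. Amer. Statist. Assoc.} 79, 1984.

\bibitem{Sudan} M.~Sudan. Decoding of Reed Solomon codes beyond the
  error-correction bound. \emph{J. Complexity} 13, 1997.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}.
  Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
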